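# The Gibbs Sampler under Strong Log-Concavity and Average Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the random-scan Gibbs sampler for a strongly log-concave target on $\mathbb R^p$ depends on the average condition number $\varkappa_{\mathsf{av}}$, in which curvature is averaged over directions and over the target. If the potential has a Lipschitz gradient and condition number $\varkappa$, a suitably weighted scan has relaxation time at most $40p\sqrt{\varkappa\varkappa_{\mathsf{av}}}$. In the worst case, no fixed scan improves this by more than a constant. From a warm start, $\varkappa$ can be removed: up to logarithms, $p^{3/2}\varkappa_{\mathsf{av}}$ updates of the weighted scan suffice, even for nonsmooth potentials, and the exponent $3/2$ is optimal. In a random orthonormal basis, with high probability, the uniform scan needs only $p\varkappa_{\mathsf{av}}$ updates from a warm start, again up to logarithms.

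## 1 Introduction

The Gibbs sampler explores a density $\pi\propto e^{-f}$ on $\mathbb R^p$, $p\geqslant2$, one coordinate at a time. It is specified by a probability vector $q$ with positive entries, called the scan. Given $\vartheta_k$, it picks an index $j$ with probability $q_j$ and sets

$$\vartheta_{k+1,j}\sim\pi(\,\cdot\mid\vartheta_{k,-j}),\qquad \vartheta_{k+1,-j}=\vartheta_{k,-j}.$$

Gaussian targets were analyzed by Roberts & Sahu (1997). For an $m$-strongly convex $f$ with $M$-Lipschitz gradient, Ascolani et al. (2024) proved that the uniform scan contracts relative entropy by a factor $1-1/(p\varkappa)$, where $\varkappa=M/m$. Their result also holds with coordinatewise smoothness constants, and Power (2026) extended it to nonuniform scans. Goyal et al. (2025) obtained polynomial bounds under isoperimetry and uniform regularity of the conditionals, and Kook & Vempala (2026) treated uniform distributions on convex bodies. The smoothness constants in this literature are suprema over the state space. They can therefore be determined by regions that the chain almost never visits.

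Work on Langevin Monte Carlo (LMC) suggests another parameter. Dalalyan & Karagulyan (2026) averaged the smoothness over coordinates. Anonymous (2026) also averaged it over $\pi$, which defines $\varkappa_{\mathsf{av}}$, and replaced $\varkappa$ by $\sqrt{\varkappa\varkappa_{\mathsf{av}}}$ in the discretization bound of Pedrotti & Whalley (2026). That note asks whether the remaining dependence on $\varkappa$ is needed. For constant-step LMC, stability already requires a step size of order $1/M$, so the running time depends on $\varkappa$ whatever the bias is. The Gibbs sampler has no step size, and one may ask whether its entire cost is governed by $\varkappa_{\mathsf{av}}$.

Table 1 summarizes our answer. The worst-case relaxation time is exactly of order $p\sqrt{\varkappa\varkappa_{\mathsf{av}}}$. From a warm start, $\varkappa$ can be removed at the price of a necessary factor $\sqrt p$. A random change of basis removes that factor too.

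**Table 1:** Orders of upper bounds on the number of updates from a warm start, without logarithms. Balanced scans and the nonsmooth regression model are defined in Section 2.

| Reference | Scan | General bound | Nonsmooth regression |
|---|---|---|---|
| Ascolani et al. (2024) | uniform | $p\varkappa$ | $\infty$ |
| Theorem 1 | balanced | $p\sqrt{\varkappa\varkappa_{\mathsf{av}}}$ | $\infty$ |
| Theorem 2 | balanced | $p^{3/2}\varkappa_{\mathsf{av}}$ | $p^{3/2}$ |
| Corollary 1 | uniform, random basis | $p\varkappa_{\mathsf{av}}$ | $p$ |

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $e_1,\dots,e_p$ for the canonical basis. For nonempty $J\subset[p]$, let $|z|_J=\max_{j\in J}|z_j|$. A distribution and its density share one symbol, and $\nu_k$ is the law of $\vartheta_k$. The letters $c,C$ denote positive universal constants that may change between occurrences. We set

$$E_jg=\mathbf E_\pi[g\mid x_{-j}],\qquad \mathcal E_j(g)=\int(g-E_jg)^2\,\mathrm d\pi,\qquad\mathcal E(g)=\sum_jq_j\mathcal E_j(g).$$

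The transition operator $P=\sum_jq_jE_j$ is self-adjoint and positive semidefinite on $\mathbb L_2(\pi)$, with Dirichlet form $\mathcal E$. Its relaxation time $t_{\mathsf{rel}}=\sup_g\operatorname{Var}_\pi(g)/\mathcal E(g)$ satisfies $\chi^2(\nu_k\|\pi)\leqslant e^{-2k/t_{\mathsf{rel}}}\chi^2(\nu_0\|\pi)$.

## 2 Main results and discussion

Throughout, $f:\mathbb R^p\to\mathbb R$ is $m$-strongly convex, so $\nabla f$ exists almost everywhere. Define

$$M_{\mathsf{av}}=\frac1p\int\|\nabla f\|^2\,\mathrm d\pi,\qquad\varkappa_{\mathsf{av}}=\frac{M_{\mathsf{av}}}m.$$

If $\nabla f$ is Lipschitz, integration by parts gives $M_{\mathsf{av}}=p^{-1}\int\operatorname{tr}(\nabla^2f)\,\mathrm d\pi$, the definition in Anonymous (2026). Our proofs use only the first moments

$$b_j=\int|\partial_jf|\,\mathrm d\pi,\qquad G_1=\sum_jb_j,\qquad G_\infty=\int\|\nabla f\|_\infty\,\mathrm d\pi,$$

which are always finite. Put $B(q)=\max_jb_j/q_j$, and call the scan *balanced* if $B(q)\leqslant p\sqrt{M_{\mathsf{av}}}$. The scan $q_j=b_j/G_1$ has $B(q)=G_1$ and is always balanced. The uniform scan is balanced whenever $\int(\partial_jf)^2\mathrm d\pi$ does not depend on $j$.

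**Theorem 1.** *Let $f$ be $m$-strongly convex with $M$-Lipschitz gradient. Let $M_j\leqslant M$ be a Lipschitz constant of $\partial_jf$ in the variable $x_j$. Then, for every $g\in\mathbb L_2(\pi)$,*

$$\operatorname{Var}_\pi(g)\leqslant\frac{40}m\sum_{j=1}^pb_j\sqrt{M_j}\;\mathcal E_j(g).\tag{1}$$

*In particular, every balanced scan satisfies $t_{\mathsf{rel}}\leqslant40\,p\sqrt{\varkappa\varkappa_{\mathsf{av}}}$.*

This is sharp in all three parameters simultaneously.

**Proposition 1.** *For all $p\geqslant2$ and $4\leqslant a\leqslant A$, there is a strongly log-concave target with $\varkappa_{\mathsf{av}}\leqslant Ca$ and $\varkappa\leqslant2A$ such that $t_{\mathsf{rel}}\geqslant cp\sqrt{aA}$ for every scan.*

Thus $p$ and $\varkappa_{\mathsf{av}}$ alone do not control the spectral gap. They do control the mixing time from a warm start, with polylogarithmic dependence on warmness and accuracy.

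**Theorem 2.** *Let $f$ be $m$-strongly convex, not necessarily differentiable, and put $\mathcal T=G_\infty B(q)/m$. If $\nu_0\leqslant\beta\pi$ and $0<\varepsilon\leqslant1/2$, then $\chi^2(\nu_k\|\pi)\leqslant\varepsilon^2$ as soon as*

$$k\geqslant C\,\mathcal T\,\min\big\{\log^7(3\mathcal T\beta/\varepsilon),\ (\beta/\varepsilon)^3\big\}.\tag{2}$$

*For $q_j=b_j/G_1$ we have $\mathcal T=G_1G_\infty/m$. For every balanced scan, $\mathcal T\leqslant p^{3/2}\varkappa_{\mathsf{av}}$.*

**Corollary 1.** *Let $f$ be $m$-strongly convex. Draw one uniformly random orthonormal basis and run the uniform scan in it. With probability at least $1-\delta$ over the basis, Theorem 2 applies with $\mathcal T\leqslant2p\varkappa_{\mathsf{av}}\log(2p/\delta)$.*

Call a target *$k_0$-slow* if, for every scan, some $\nu_0\leqslant2\pi$ satisfies $\mathsf{TV}(\nu_k,\pi)\geqslant1/4$ for all $k\leqslant k_0$.

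**Proposition 2.** *Let $p\geqslant4$.*

*(a) For $2\leqslant\lambda\leqslant\sqrt p$, there is a $(cp\lambda/\sqrt{\log\lambda})$-slow target with $m=1$, $\varkappa\leqslant1+\lambda^2$ and $\varkappa_{\mathsf{av}}\leqslant C$.*

*(b) For $a\geqslant1$ and $1\leqslant\lambda\leqslant p$, there is a $(cpa^2\lambda)$-slow target with $m=1/2$, $G_1\leqslant Cpa$ and $G_\infty\leqslant Ca\lambda\sqrt{\log p}$.*

Consider targets whose $\varkappa_{\mathsf{av}}$ is bounded by a sufficiently large constant. By part (a) and the two theorems, their worst-case warm-start mixing time is $p\sqrt{\min(\varkappa,p)}$, up to the square root of a logarithm. Since $\sqrt{m/3}\leqslant G_1/p\leqslant G_\infty\leqslant G_1$ always holds, part (b) shows that $G_1G_\infty/m$ is optimal up to logarithms over the whole range of these parameters. The order $p\varkappa_{\mathsf{av}}$ in Corollary 1 is already necessary for Gaussians; see the end of Section 7.

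As an example, let $f(x)=\frac m2\|x\|^2+\sum_{i\leqslant n}\ell_i((\mathbf Ax)_i)$ with convex 1-Lipschitz losses. For the hinge and quantile losses, $\varkappa=\infty$. The identity $\int x^\top\nabla f\,\mathrm d\pi=p$ and the Cauchy–Schwarz inequality give $\varkappa_{\mathsf{av}}\leqslant2+n\|\mathbf A\|_{\rm op}^2/(mp)$. The last column of Table 1 refers to the regime where this is bounded. In that regime, polylogarithmically many sweeps in a random basis suffice from a warm start.

These results have limitations. They count exact one-dimensional conditional draws. Theorem 2 does not construct a warm start, and the entropy bound of Ascolani et al. (2024) can be better from a cold one. Finally, each exponent in $p^{3/2}\varkappa_{\mathsf{av}}$ is optimal separately, but we do not know whether the product is attained when both parameters grow.

## 3 Key lemma

An average under $\pi$ usually says little about the same average under another measure, which may concentrate where $f$ is steep. The next lemma shows that convexity limits this effect. Its constants depend on neither the dimension nor the smoothness.

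Let $\mathcal F_m$ be the class of $m$-strongly convex functions whose gradient grows at most linearly, and put $b_J=\int|\nabla f|_J\,\mathrm d\pi$.

**Lemma 1.** *Let $f\in\mathcal F_m$, and let $u$ be a bounded $C^1$ function such that $\mu=u^2\pi$ is a probability density. Put $K=\mathsf{KL}(\mu\|\pi)$ and $I=4\int\|\nabla u\|^2\mathrm d\pi$. Then*

$$\int|\nabla f|_J\,\mathrm d\mu\leqslant2b_J\Big(1+2\sqrt{(1+K)I/m}\Big).\tag{3}$$

*Consequently, every compactly supported $C^1$ function $u$ satisfies*

$$\int|\nabla f|_J\,u^2\,\mathrm d\pi\leqslant\frac{12\,b_J}m\int\big(mu^2+\|\nabla u\|^2\big)\,\mathrm d\pi.\tag{4}$$

We use standard facts about $m$-strongly log-concave distributions (Bakry et al., 2014; Saumard & Wellner, 2014). Their covariance is at most $\mathbf I_p/m$. They satisfy the Talagrand inequality $\mathsf W_2^2(\mu,\pi)\leqslant2K/m$ and the log-Sobolev inequality $K\leqslant I/(2m)$. After convolution with $\mathcal N(0,\sigma^2\mathbf I_p)$, the Hessian of the potential has its spectrum in $[m/(1+m\sigma^2),\sigma^{-2}]$.

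Since $\pi$ is unimodal on every line, we also have

$$b_j=2\int\max_{x_j}\pi(x)\,\mathrm dx_{-j}\geqslant\sqrt{m/3}.\tag{5}$$

Indeed, the integral dominates the maximum of the $j$th marginal density, and a density with variance at most $1/m$ has maximum at least $\sqrt{m/12}$.

## 4 Proof of the key lemma

We apply the transport argument of Otto & Villani (2000) and Cordero-Erausquin (2002), taking as destination an eroded version of $\pi$. Normalize $f$ so that $\pi=e^{-f}$, let $\mathcal V=\{\pm e_j:j\in J\}$, and define

$$f_r(x)=\max_{v\in\mathcal V}f(x+rv),\qquad Z_r=\int e^{-f_r},\qquad r\geqslant0.$$

By convexity, the maximum may be taken over the convex hull of $\mathcal V$. Hence $f_r$ is nondecreasing in $r$. It also belongs to $\mathcal F_m$. The following is a functional form of a classical estimate for inner parallel bodies (Matheron, 1978).

**Lemma 2.** *We have $Z_r\geqslant1-rb_J$.*

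*Proof.* For $a>\min f$, the body $\mathcal C_a=\{f\leqslant a\}$ is strictly convex. Its outer unit normal $n(z)$ is unique at almost every boundary point. If $f(x)<a<f_r(x)$, there are $s\in(0,r)$ and $v\in\mathcal V$ with $f_s(x)=f(x+sv)=a$. Put $z=x+sv$. For every other $v'\in\mathcal V$, the point $x+sv'$ lies in $\mathcal C_a\setminus\{z\}$, so $n(z)^\top v'<n(z)^\top v$.

Let $\Gamma_v$ be the set of boundary points at which $v$ is the unique maximizer of $n(z)^\top v$. These sets are disjoint. Up to a null set, $\{f\leqslant a<f_r\}$ is covered by the sets $\Gamma_v-[0,r]v$. Therefore

$$\operatorname{vol}\{f\leqslant a<f_r\}\leqslant r\sum_v\int_{\Gamma_v}n^\top v\,\mathrm dS\leqslant r\int_{\partial\mathcal C_a}|n|_J\,\mathrm dS.$$

Multiply by $e^{-a}$ and integrate over $a$. The left side becomes $1-Z_r$, and the coarea formula turns the right side into $rb_J$. □

*Proof of Lemma 1.* We may assume $I<\infty$. Take $r=1/(2b_J)$ and $\nu=e^{-f_r}/Z_r$. Lemma 2 gives $Z_r\geqslant1/2$, so $\nu\leqslant2\pi$. Let $T$ be the optimal transport map from $\mu$ to $\nu$. Convexity of $f$ yields, almost everywhere,

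$$f_r(T(x))\geqslant f(x)+\nabla f(x)^\top(T(x)-x)+r|\nabla f(x)|_J.\tag{6}$$

Both measures have finite entropy and second moment, and $\mu\in W^{1,1}$ has finite Fisher information. Under these conditions, displacement convexity of entropy (Ambrosio et al., 2008, Section 10.1.1 and Theorem 10.4.6) gives

$$\int\log\nu\,\mathrm d\nu\geqslant\int\log\mu\,\mathrm d\mu+\int(T(x)-x)^\top\nabla\log\mu\,\mathrm d\mu.$$

Add this to the $\mu$-integral of (6). Since $\nabla\log\mu+\nabla f=2\nabla u/u$, the Cauchy–Schwarz inequality gives

$$\log2\geqslant-\log Z_r\geqslant K-\mathsf W_2(\mu,\nu)\sqrt I+r\int|\nabla f|_J\,\mathrm d\mu.$$

By the Talagrand and triangle inequalities,

$$\mathsf W_2(\mu,\nu)\leqslant\sqrt{2K/m}+\sqrt{2(\log2)/m}\leqslant2\sqrt{(1+K)/m}.$$

This proves (3). The log-Sobolev inequality gives $2\sqrt{(1+K)I/m}\leqslant1+3I/(2m)$. The right side of (3) is thus at most $b_J(4+3I/m)$, and (4) follows by homogeneity. □

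## 5 Proof of Theorem 1

We write a centered function as a divergence and estimate each coordinate separately. Kook & Vempala (2026) used this duality for convex bodies, with vector fields that vanish on the boundary. Lemma 1 lets us work with gradient fields.

Assume first that $f\in\mathcal F_m$ is $C^\infty$. Let $g,a_1,\dots,a_p$ be bounded measurable functions, where $a_j$ does not depend on $x_j$. Put $D_ju=\partial_ju-u\,\partial_jf$. For $\phi\in C_c^\infty$, set

$$u_j=\partial_j\phi,\qquad\mathfrak L\phi=\sum_jD_ju_j,\qquad S_j=\int\big(mu_j^2+\|\nabla u_j\|^2\big)\mathrm d\pi.$$

Bochner's identity gives

$$\int(\mathfrak L\phi)^2\mathrm d\pi=\int\big(\|\nabla^2\phi\|_{\mathsf F}^2+\nabla\phi^\top\nabla^2f\,\nabla\phi\big)\mathrm d\pi\geqslant\sum_jS_j.$$

The functions $\mathfrak L\phi$ are dense among the centered functions of $\mathbb L_2(\pi)$ (Cordero-Erausquin et al., 2004, Lemma 3). Moreover, $\int a_jD_ju_j\,\mathrm d\pi=\int a_j\,\partial_j(u_j\pi)\,\mathrm dx=0$. By the Cauchy–Schwarz inequality, it follows that

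$$\Big|\int(g-a_j)D_ju_j\,\mathrm d\pi\Big|\leqslant\sqrt{c_jS_j}\ \text{ for all }j,\phi\quad\Longrightarrow\quad\operatorname{Var}_\pi(g)\leqslant\sum_jc_j.\tag{7}$$

Suppose that $\partial_{jj}f\leqslant M_j$, and let $\psi$ be $\partial_jf$ clipped to $[-\sqrt{M_j},\sqrt{M_j}]$. Almost everywhere,

$$\partial_{jj}f\leqslant\partial_j\psi+\sqrt{M_j}\,|\partial_jf|,\qquad\psi^2\leqslant\psi\,\partial_jf\leqslant\sqrt{M_j}\,|\partial_jf|.$$

Integration by parts gives

$$\int u_j^2\,\partial_j\psi\,\mathrm d\pi=\int\big(u_j^2\psi\,\partial_jf-2\psi u_j\partial_ju_j\big)\mathrm d\pi\leqslant\int\big(2\sqrt{M_j}|\partial_jf|u_j^2+(\partial_ju_j)^2\big)\mathrm d\pi.$$

A second integration by parts, followed by (4), yields

$$\int(D_ju_j)^2\mathrm d\pi=\int\big((\partial_ju_j)^2+u_j^2\,\partial_{jj}f\big)\mathrm d\pi\leqslant\Big(2+\frac{36b_j\sqrt{M_j}}m\Big)S_j\leqslant\frac{40b_j\sqrt{M_j}}mS_j.$$

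The last step uses (5) and $M_j\geqslant m$. By (7), inequality (1) holds with $\int(g-a_j)^2\mathrm d\pi$ in place of $\mathcal E_j(g)$.

We record a variant for the next section. Apply Cauchy–Schwarz separately to the two terms of $D_ju_j$, with weight $|\partial_jf|$ in the second. Then (4) and (7) give, with no upper bound on the Hessian,

$$\operatorname{Var}_\pi(g)\leqslant\sum_j\int\Big(2+\frac{24\,b_j|\partial_jf|}m\Big)(g-a_j)^2\,\mathrm d\pi.\tag{8}$$

For a general $f\in\mathcal F_m$, convolve $f$ with even, compactly supported mollifiers. This preserves $m$ and $M_j$. The resulting potentials dominate $f$ and converge to it. Their gradients converge almost everywhere and have uniformly linear growth. Both inequalities therefore pass to the limit by dominated convergence. Taking $a_j=E_jg$ proves (1) for bounded $g$, and hence for all $g\in\mathbb L_2(\pi)$. Finally, (1) gives $t_{\mathsf{rel}}\leqslant40B(q)\sqrt M/m$, which proves the last claim. □

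## 6 Proof of Theorem 2 and Corollary 1

We prove a weak Poincaré inequality, in the sense discussed by Andrieu et al. (2026). For $0\leqslant g\leqslant1$ and $0<\delta\leqslant1/2$, it reads

$$\operatorname{Var}_\pi(g)\leqslant A_\delta\,\mathcal E(g)+\delta,\qquad A_\delta=C\mathcal T\min\{\delta^{-1},\log^6(3\mathcal T/\delta)\}.\tag{9}$$

Note that $\mathcal T\geqslant G_1G_\infty/m\geqslant p/3$, so that $G_1^2/m\leqslant p\mathcal T\leqslant3\mathcal T^2$. We assume $f\in\mathcal F_m$ until the end of Step 4.

**Step 1: averaging over erosions.** For $0<\eta\leqslant1/2$, $0\leqslant g\leqslant1$ and $a_j$ as in Section 5, we claim that

$$\operatorname{Var}_\pi(g)\leqslant\eta+\frac{51\,G_\infty}{\eta m}\sum_jb_j\int(g-a_j)^2\,\mathrm d\pi.\tag{10}$$

Use the erosion with $J=[p]$. Put $r_0=\eta/G_\infty$ and $\pi^r=e^{-f_r}/Z_r$. For $r\leqslant r_0$, Lemma 2 shows that the nonnegative function $e^{-f}-e^{-f_r}$ has integral at most $\eta$. By (5), $b_j(\pi^r)\leqslant2b_j$. Applying (8) to $\pi^r$, we obtain

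$$\operatorname{Var}_\pi(g)\leqslant\eta+Z_r\operatorname{Var}_{\pi^r}(g)\leqslant\eta+\sum_j\int\Big(2+\frac{48b_j|\partial_jf_r|}m\Big)(g-a_j)^2e^{-f_r}\,\mathrm dx.$$

Since $f_r(x+se_j)\leqslant f_{r+|s|}(x)$, we have $|\partial_jf_r|\leqslant\partial_rf_r$ almost everywhere. Hence $\int_0^{r_0}|\partial_jf_r|e^{-f_r}\mathrm dr\leqslant e^{-f}$. Averaging over $r\in[0,r_0]$ and using (5) proves (10). With $a_j=E_jg$, this gives the first bound in (9).

**Step 2: stability under localization.** To improve the dependence on $\delta$ we use stochastic localization (Eldan, 2013). Chen & Eldan (2026) applied this method to hit-and-run, and Zhang (2026) improved their dependence on warmness to a polylogarithmic one.

Let $X\sim\pi$, let $W$ be an independent Brownian motion, and put $Y_t=tX+W_t$. The conditional law of $X$ given $(Y_s)_{s\leqslant t}$ is

$$\pi_t(x)\propto\exp\{-f(x)+Y_t^\top x-t\|x\|^2/2\},$$

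whose potential lies in $\mathcal F_{m+t}$. We claim that, for every $t>0$, every $J$ and $0<\alpha\leqslant1/2$,

$$\mathbf P\Big(b_J(\pi_t)>C\sqrt{1+t/m}\,\log(2p/\alpha)\,b_J\Big)\leqslant\alpha.\tag{11}$$

Let $E=\{Y_t\in S\}$ be any event of probability at least $\alpha$. Given $E$, the law of $X$ is $\mu=\rho\pi/\mathbf P(E)$, where $\rho(x)=\mathbf P(tx+W_t\in S)$ is smooth and positive. Thus $K\leqslant\log(1/\alpha)$. We have $\nabla\log\rho(x)=\mathbf E[W_t\mid tx+W_t\in S]$. Jensen's inequality and the Gaussian moment generating function bound its squared norm by $2t\log(1/\rho(x))$. By Jensen's inequality again,

$$I\leqslant2t\log\int\rho^{-1}\,\mathrm d\mu\leqslant2t\log(1/\alpha).$$

The same exponential moment argument gives $\mathbf E[|W_t|_J\mid E]\leqslant\sqrt{2t\log(2p/\alpha)}$. The potential of $\pi_t$ has gradient $\nabla f(X)-W_t$ at $X$. Therefore (3) and (5) imply

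$$\mathbf E[b_J(\pi_t)\mid E]=\mathbf E\big[|\nabla f(X)-W_t|_J\mid E\big]\leqslant C\sqrt{1+t/m}\,\log(2p/\alpha)\,b_J.$$

If the event in (11) had probability greater than $\alpha$, taking it as $E$ would give a contradiction.

**Step 3: level sets.** Put $\ell=\log(3\mathcal T/\delta)$. We show that, if $0\leqslant g\leqslant1$ and $\int g\,\mathrm d\pi\leqslant1/2$, then

$$\pi(g=1)\leqslant C\ell^6\mathcal T\mathcal E(g)+18\delta.\tag{12}$$

Let $a_j=E_jg$ and $H=(G_\infty/m)\sum_jb_j(g-a_j)^2$, so that $\int H\,\mathrm d\pi\leqslant\mathcal T\mathcal E(g)$. Set

$$t_*=\frac{(p+1)^2G_1^2}{\delta^2},\qquad N=\log(1+t_*/m)\in[1,C\ell],\qquad\eta=\frac1{64N\ell}.$$

The continuous martingale $g_t=\int g\,\mathrm d\pi_t$ has quadratic variation $\int_0^t\|\operatorname{Cov}_{\pi_s}(g,x)\|^2\mathrm ds$ (Eldan, 2013; Klartag & Putterman, 2023). The covariance bound for $\pi_t$ gives

$$\langle g\rangle_{t_*}\leqslant\int_0^{t_*}\frac{\operatorname{Var}_{\pi_t}(g)}{m+t}\,\mathrm dt.$$

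Apply (11) to the $p$ singletons and to $[p]$, with $\alpha=\eta\delta/(p+1)$. Then apply (10) to $\pi_t$, keeping the same functions $a_j$. For each $t$, outside an event of probability at most $\eta\delta$,

$$\operatorname{Var}_{\pi_t}(g)\leqslant\eta+C\eta^{-1}\ell^2\int H\,\mathrm d\pi_t.$$

Since $\mathbf E\pi_t=\pi$, it follows that $\mathbf E(\operatorname{Var}_{\pi_t}(g)-\eta)_+\leqslant C\eta^{-1}\ell^2\mathcal T\mathcal E(g)+\eta\delta$. Markov's inequality yields

$$\mathbf P(\langle g\rangle_{t_*}>2\eta N)\leqslant C\ell^6\mathcal T\mathcal E(g)+\delta.$$

The exponential martingale inequality yields

$$\mathbf P\big(g_{t_*}-g_0\geqslant1/4,\ \langle g\rangle_{t_*}\leqslant2\eta N\big)\leqslant e^{-1/(64\eta N)}\leqslant\delta.$$

It remains to compare $g_{t_*}$ with $g(X)$. The pair $(X,Y_{t_*}/t_*)$ has density $\pi(x)\gamma_*(y-x)$, where $\gamma_*$ is the density of $\mathcal N(0,\mathbf I_p/t_*)$. Because $\|\pi(\cdot+z)-\pi\|_1\leqslant\sum_jb_j|z_j|$, this density is within $G_1/\sqrt{t_*}$ of $\pi(y)\gamma_*(y-x)$ in $\mathbb L_1$. Under the latter, the coordinates of $x$ are independent given $y$. Pass to this density, apply the Efron–Stein inequality, and pass back in each of the $p$ terms. All integrands lie in $[0,1]$, so

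$$\mathbf E(g(X)-g_{t_*})^2\leqslant\sum_j\mathcal E_j(g)+\frac{(p+1)G_1}{\sqrt{t_*}}\leqslant3\mathcal T\mathcal E(g)+\delta.$$

If $g(X)=1$, then $g(X)-g_{t_*}\geqslant1/4$ or $g_{t_*}-g_0\geqslant1/4$. The last three displays prove (12).

**Step 4: conclusion.** We use the classical dyadic truncation. Let $0\leqslant g\leqslant1$ have median $\bar g$, and let $h$ be either $(g-\bar g)_+$ or $(\bar g-g)_+$. For $i\geqslant1$, put $h_i=\min\{(2^ih-1)_+,1\}$. Then

$$\int h_i\,\mathrm d\pi\leqslant\frac12,\qquad h=\sum_i2^{-i}h_i,\qquad h^2\leqslant16\sum_i4^{-i}\mathbb 1(h_i=1).$$

The increments of the $h_i$ between any two points have a common sign. Hence $\sum_i4^{-i}\mathcal E(h_i)\leqslant\mathcal E(h)\leqslant\mathcal E(g)$. Applying (12) to each $h_i$ gives $\operatorname{Var}_\pi(g)\leqslant C\ell^6\mathcal T\mathcal E(g)+192\delta$. Rescaling $\delta$ proves (9) on $\mathcal F_m$.

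For a general strongly convex $f$, apply (9) to $\pi*\mathcal N(0,\sigma^2\mathbf I_p)$. Convolution does not increase any $b_J$, so $\mathcal T$ grows at most by a factor $1+m\sigma^2$. Bound the $j$th conditional variance by the integral of $(g-E_jg)^2$, where $E_j$ refers to the original $\pi$. The densities converge in $\mathbb L_1$ as $\sigma\to0$, so (9) passes to the limit.

Finally, $g^{(k)}=\nu_k/(\beta\pi)=P^kg^{(0)}$ takes values in $[0,1]$. Its variance $V_k$ satisfies

$$V_k-V_{k+1}\geqslant\mathcal E(g^{(k)})\geqslant(V_k-\delta)/A_\delta,$$

because $P^2\preccurlyeq P$. Thus $\chi^2(\nu_k\|\pi)\leqslant\beta^2(\delta+e^{-k/A_\delta})$, and $\delta=\varepsilon^2/(2\beta^2)$ gives (2). The claim for balanced scans follows from $G_\infty\leqslant\sqrt{pM_{\mathsf{av}}}$. □

*Proof of Corollary 1.* Let $\mathbf U$ be the random orthogonal matrix, $G_2=\int\|\nabla f\|\,\mathrm d\pi$, and $G_\infty(\mathbf U)=\int\|\mathbf U^\top\nabla f\|_\infty\mathrm d\pi$. Let $\xi$ be uniform on the unit sphere. Jensen's inequality for the probability measure $\|\nabla f\|\pi/G_2$ gives, for $s>0$,

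$$\mathbf E\,e^{sG_\infty(\mathbf U)/G_2}\leqslant\mathbf E\,e^{s\|\xi\|_\infty}\leqslant2p\,e^{s^2/(2p)}.$$

Since $G_2^2\leqslant pM_{\mathsf{av}}$, we get $G_\infty(\mathbf U)^2\leqslant2M_{\mathsf{av}}\log(2p/\delta)$ with probability at least $1-\delta$. For the uniform scan, $\mathcal T\leqslant pG_\infty(\mathbf U)^2/m$. □

## 7 Proof of Propositions 1 and 2: lower bounds

### Proof of Proposition 1

We use a thin planar wedge along the diagonal. Put

$$\alpha=(aA)^{-1/4}\leqslant1/2,\qquad R=(A/a)^{1/4}\geqslant1,\qquad\sigma=A^{-1/2}=\alpha/R,$$

so that $\alpha R=a^{-1/2}\leqslant1/2$. With $s=(x_1+x_2)/2$ and $d=(x_1-x_2)/2$, define the 1-strongly log-concave density

$$\pi^0(x)\propto e^{-(s-R)^2-d^2}(\alpha s-d)_+^2(\alpha s+d)_+^2.$$

In the variables $s>0$ and $v=d/(\alpha s)\in(-1,1)$, the density is proportional to $(1-v^2)^2w_v(s)$, where

$$w_v(s)=s^5e^{-(s-R)^2-\alpha^2v^2s^2},\qquad\int w_v\geqslant cR^5,\qquad\sup w_v\leqslant CR^5.$$

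We have $\|\nabla\log\pi^0\|^2\leqslant C\{(s-R)^2+\alpha^2s^2+(\alpha s)^{-2}(1-v^2)^{-2}\}$. Integrating shows that the Fisher information of $\pi^0$ is at most $C(1+(\alpha R)^{-2})\leqslant Ca$.

Let $X=X^0+\sigma Z$, with $X^0\sim\pi^0$ and $Z$ an independent standard Gaussian vector. Its law admits $m=1/2$ and $M=A$. Convolution decreases Fisher information, so $\varkappa_{\mathsf{av}}\leqslant Ca$. Since $X^0_1=s(1+\alpha v)$, the density of $X_1$ is bounded by a universal constant.

Take $g(x)=e^{-\omega x_1}$ with $\omega=C_1R$. Choose the universal constant $C_1\geqslant3$ so that $X_1$ has probability at most $1/2$ on every interval of length $(\log3)/\omega$. Then $|g-\mathbf Eg|>\mathbf Eg/2$ with probability at least $1/2$, whence $\operatorname{Var}(g)\geqslant\mathbf Eg^2/9$. Also $\mathcal E_2(g)=0$ and, by exchangeability,

$$\mathcal E_1(g)\leqslant\mathbf E\big(e^{-\omega X_1}-e^{-\omega X_2}\big)^2\leqslant2\omega^2\,\mathbf E\big[(X_1-X_2)^2g^2\big].$$

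Tilt the law of $(X^0,Z)$ by $g^2$. This shifts $Z_1$ by $-2\omega\sigma=-2C_1\alpha$. Given $v$, the tilted density of $s$ is $s^5e^{-\omega s/3}$ times a nonincreasing function, so its second moment is at most $C/\omega^2$. As $X_1-X_2=2\alpha sv+\sigma(Z_1-Z_2)$, we conclude that $\mathcal E_1(g)\leqslant C\alpha^2\,\mathbf Eg^2$.

Take $\lfloor p/2\rfloor$ independent copies of $X$, and add a standard Gaussian coordinate if $p$ is odd. Every scan selects the first coordinate of some copy with probability at most $3/p$. The function $g$ of that copy gives $t_{\mathsf{rel}}\geqslant cp/\alpha^2=cp\sqrt{aA}$. □

### Proof of Proposition 2

Both examples have a hidden variable that the coordinates determine accurately. This is a familiar cause of slow mixing in hierarchical models (Papaspiliopoulos et al., 2007). The next lemma quantifies it.

**Lemma 3.** *Let $(X,Y)\in\mathbb R^p\times\mathbb R$ have a strongly convex potential $F(x,y)=y^2/2+\sum_j\Phi(x_j,y)$, where $\Phi$ is convex, has a Lipschitz gradient, and satisfies $\Phi(-x,-y)=\Phi(x,y)$. Put $\zeta_j=\partial_y\Phi(X_j,Y)$. Suppose that $Y$ has density at most $C_0$ and that, for some $\tau>0$ and $\rho\geqslant1/p$,*

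$$\mathbf P(|\zeta_1-\zeta_2|\geqslant\tau\mid Y=y)\geqslant\rho/C_0\qquad\text{for all }|y|\leqslant2.$$

*Then the law $\pi$ of $X$ is $(c_0p^2\tau^2\rho)$-slow, where $c_0>0$ depends only on $C_0$.*

*Proof.* Constants in this proof may depend on $C_0$. Let $n=\lfloor p/2\rfloor$, let $\varrho$ be the density of $(X_1,\dots,X_n,Y)$, and put $b=\int|\partial_y\varrho|$.

Given $Y$, the score $-\partial_y\log\varrho$ is a constant plus the i.i.d. sum $\sum_{j\leqslant n}\zeta_j$. Let $\zeta_j'$ be conditionally independent copies, and let $N$ count the indices $j\leqslant n$ with $|\zeta_j-\zeta_j'|\geqslant\tau$. Symmetrization and Khintchine's inequality give $b\geqslant c\tau\,\mathbf E\sqrt N$. By Hölder's inequality, a binomial variable with mean $\bar N$ satisfies $\mathbf E\sqrt N\geqslant\bar N/\sqrt{1+\bar N}$. Since $Y$ is symmetric and 1-strongly log-concave, $\mathbf P(|Y|\leqslant2)\geqslant3/4$. Hence $b\geqslant c\tau\sqrt{p\rho}$.

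Let $\hat y(x)$ maximize $\varrho(x,\cdot)$, and let $L(x,s)$ be the length of the interval $\{y:\varrho(x,y)>s\}$, for $s>0$. By Prékopa's theorem,

$$Q(r)=\iint\min\{\varrho(x,y+r),\varrho(x,y-r)\}\,\mathrm dy\,\mathrm dx=\iint(L-2r)_+\,\mathrm ds\,\mathrm dx$$

is log-concave on $[0,\infty)$. We have $Q(0)=1$ and $Q'(0+)=-b$, so $Q(r)\leqslant e^{-br}$. Each nonempty interval above contains $\hat y(x)$. Therefore

$$\mathbf E(Y-\hat y)^2\leqslant\frac13\iint L^3=8\int_0^\infty rQ(r)\,\mathrm dr\leqslant\frac8{b^2}\leqslant\frac C{p\tau^2\rho}=:\eta.$$

Let $U_l$ be the average of $\hat y$ over all $n$-element subsets of $X_1,\dots,X_l$, and put $g=U_p$. This function is odd and satisfies $\mathbf E(g-Y)^2\leqslant\eta$. The variance formula of Hoeffding (1948) reads

$$\operatorname{Var}(U_l\mid Y)=\sum_{d=1}^nv_d\binom nd\Big/\binom ld,\qquad v_d\geqslant0,\quad\sum_dv_d=\operatorname{Var}(\hat y\mid Y).$$

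As $U_p$ is the average of its leave-one-out versions, $\mathbf E[(U_p-U_{p-1})^2\mid Y]$ is the difference of the two conditional variances. Thus, for every $j$,

$$\mathcal E_j(g)\leqslant\mathbf E(U_p-U_{p-1})^2=\mathbf E\sum_dv_d\frac{\binom nd}{\binom pd}\frac d{p-d}\leqslant\mathbf E\sum_dv_d\frac{2d\,2^{-d}}p\leqslant\frac\eta p.$$

For the stationary chain with any scan, the spectral theorem gives $\mathbf E(g(\vartheta_k)-g(\vartheta_0))^2\leqslant2k\mathcal E(g)\leqslant2k\eta/p$. This is the discrete counterpart of the key lemma of Anonymous (2026). Take $\nu_0=\pi(\cdot\mid g\geqslant0)\leqslant2\pi$ and $t=1/(64C_0)$. Then

$$\nu_k(g\leqslant0)\leqslant2\Big\{\pi(|g|\leqslant t)+\frac{2k\eta}{pt^2}\Big\}\leqslant2\Big\{\frac1{16}+\frac\eta{t^2}+\frac{2k\eta}{pt^2}\Big\}.$$

If $\eta\leqslant t^2/32$, this is at most $1/4$ for $k\leqslant pt^2/(64\eta)$, whereas $\pi(g\leqslant0)\geqslant1/2$.

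If $\eta>t^2/32$, it suffices to show that $\pi$ is $(p/4)$-slow. Choose $j$ with $q_j\leqslant1/p$ and take $\nu_0=\pi(\cdot\mid x_j>0)$. Then $\nu_k(x_j\leqslant0)\leqslant k/p$, as required. □

Three facts transfer bounds from $F$ to the potential $f$ of $X$. First, $\nabla f(X)=\mathbf E[\nabla_xF\mid X]$. Second, if $F-m\|x\|^2/2$ is jointly convex, then $f$ is $m$-strongly convex by Prékopa's theorem. Third, an upper bound on $\nabla^2_{xx}F$ also bounds $\nabla^2f$, because mixtures of log-convex functions are log-convex. Below, $\varphi_R(s)=\lambda^2(|s|-R)_+^2/2$ and $\gamma$ is the standard normal density.

*Part (a).* Put $R=\sqrt{2\log\lambda}\in[1,\lambda]$ and $\theta=\sqrt{\lambda/(pR)}$, so that $\theta R\leqslant1$ and $\theta^2\leqslant1/2$. Take

$$\Phi(x,y)=x^2/2+\varphi_R(x-\theta y).$$

Then $m=1$ and $M\leqslant1+\lambda^2$. Given $Y=y$, write $t=\theta y$. The variable $S_j=X_j-t$ has density $\gamma(s+t)e^{-\varphi_R(s)}/z(t)$. The normalizer $z$ is even and log-concave, and symmetry gives

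$$e^{-t^2/2}z(0)\leqslant z(t)\leqslant z(0),\qquad 1/2\leqslant z(0)\leqslant1.$$

For $|y|\leqslant1$ we have $|t|\leqslant1/R$. Writing $1-z(t)=\int\gamma(s+t)(1-e^{-\varphi_R(s)})\,\mathrm ds$, we obtain

$$z(0)-z(t)\leqslant\int_{|s|>R}\gamma(s)(\cosh(ts)-1)\,\mathrm ds\leqslant Ct^2R\,\gamma(R)\leqslant C/p.$$

Thus $(z(\theta y)/z(0))^p\geqslant c$ on $[-1,1]$. The density of $Y$, which is proportional to $e^{-y^2/2}z(\theta y)^p$, is therefore at most $Ce^{-y^2/2}$.

For $|s|\geqslant R$ we have $\gamma(s+t)\leqslant\gamma(R)e^{R|t|}$. Hence $\mathbf P(|S_j|>R\mid Y=y)\leqslant C\lambda^{-2}e^{|y|+y^2/4}$. Integration by parts now gives

$$\int(\partial_jf)^2\mathrm d\pi\leqslant\mathbf E(\partial_{x_j}F)^2=1+\lambda^2\,\mathbf P(|S_j|>R)\leqslant C,$$

so $\varkappa_{\mathsf{av}}\leqslant C$.

For $|y|\leqslant2$, the event $S_1\in[R+1/\lambda,R+2/\lambda]$ has conditional probability at least $c/\lambda^2$, and on it $\varphi_R'(S_1)\geqslant\lambda$. The event $|S_2|\leqslant R$ has conditional probability at least $c$, and on it $\varphi_R'(S_2)=0$. Lemma 3 applies with $\tau=\theta\lambda$ and $\rho=\lambda^{-2}$, for which $p^2\tau^2\rho=p\lambda/R$.

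*Part (b).* Put $\psi(s)=s^2/2+\varphi_1(s)$ and $\Phi(x,y)=\psi(a(x-y/\sqrt p))$. Then $Y$ is standard Gaussian. The variables $\xi_j=a(X_j-Y/\sqrt p)$ are i.i.d., independent of $Y$, with density proportional to $e^{-\psi}$.

The inequality $y^2+\|x-y\mathbb 1_p/\sqrt p\|^2\geqslant\|x\|^2/2$ gives $m=1/2$. We also have $M\leqslant2a^2\lambda^2$ and $b_j\leqslant a\,\mathbf E|\psi'(\xi_j)|\leqslant Ca$. Integrating the exponential of the bound $-f(x+se_j)\geqslant-f(x)-s\,\partial_jf(x)-Ms^2/2$ gives $\int e^{-s\partial_jf}\mathrm d\pi\leqslant e^{Ms^2/2}$ for all $s$. Hence $G_\infty\leqslant\sqrt{2M\log(2p)}$.

Finally, $\psi'(\xi_1)\geqslant\lambda$ with probability at least $c/\lambda$, and $\psi'(\xi_2)\leqslant0$ with probability $1/2$. Lemma 3 applies with $\tau=a\lambda/\sqrt p$ and $\rho=1/\lambda$, for which $p^2\tau^2\rho=pa^2\lambda$. □

*Gaussian targets in a random basis.* Take the centered Gaussian with precision matrix $\lambda\mathbf I_p-(\lambda-1)vv^\top$, where $\|v\|=1$ and $\lambda\geqslant1$. Then $\varkappa_{\mathsf{av}}\leqslant\lambda$. In a random basis, $\max_jv_j^2\leqslant1/2$ with probability tending to one as $p\to\infty$. On this event, the standard normal variable $g=v^\top x$ has $\mathcal E(g)\leqslant2/(p\lambda)$ for the uniform scan. The increment argument in Lemma 3 then shows that $cp\lambda$ updates are necessary from some $\nu_0\leqslant2\pi$.

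## Reproducibility statement

There are no experiments. Every new result is proved above from the stated assumptions and the standard results cited.

## AI use statement

The results and text were produced by an AI system, Claude. They have not been checked by a human referee or a proof assistant.
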